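\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\veps}{\varepsilon}
\newcommand{\etal}{{\it et al.}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rowsp}{rowspan}
\allowdisplaybreaks

\begin{document}

\title{A Dichotomy for Single-Pass, Polylog-Space Binary $\ell_0$-Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the inner products for which the optimal cost of binary $\ell_0$-low rank approximation of an $n\times d$ matrix can be $(1+\veps)$-approximated in one pass with $\mathrm{polylog}(nd)$ bits in total.
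For entries arriving in arbitrary order, this is possible exactly when both the rows and the columns of the table of the inner product form affine spaces over $\F_2$.
For a matrix arriving row by row, it is possible exactly when the columns do.
In all other cases, any approximation needs $\Omega(\min\{n,d\})$ bits, even with a constant number of passes.
The same criterion classifies constrained binary $k$-means.
The main tool is a linear sketch of size $\poly(r,1/\veps,\log nd)$ that determines, within a factor $1\pm\veps$, the Hamming distance from a matrix to rank $r$ over any field.
\end{abstract}

\pagestyle{plain}

\section{Introduction}
In low rank approximation of discrete data, the natural measure of error is the number of entries that are wrong. Writing $\norm{\cdot}_0$ for the number of non-zero entries, we get the following problem over a field $\F$.

\begin{quote}
\underline{\it $\ell_0$-low rank approximation}: For $A\in\F^{n\times d}$ and an integer $r$, minimise $\norm{A-B}_0$ over all $B\in\F^{n\times d}$ of rank at most $r$.
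\end{quote}
We denote the minimum by $OPT_r(A)$. It is also known as the {\em rigidity} of $A$.
For binary data, several other products are in use, notably that of the Boolean semiring. Ban \etal~\cite{ban} treat all of them at once.

\begin{quote}
\underline{\it Generalised binary $\ell_0$-rank-$r$}: Fix any function $\langle\cdot,\cdot\rangle:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$. For $A\in\{0,1\}^{n\times d}$, choose $u_1,\dots,u_n,v_1,\dots,v_d\in\{0,1\}^r$ so that the number of pairs $(i,j)$ with $A_{ij}\neq\langle u_i,v_j\rangle$ is least.
\end{quote}
This in turn is a special case of a clustering problem of Fomin \etal~\cite{fomin}.

\begin{quote}
\underline{\it Constrained binary $k$-means}: Fix non-empty relations $R_1,\dots,R_d\subseteq\{0,1\}^k$. For points $a_1,\dots,a_n\in\{0,1\}^d$, choose centers $c_1,\dots,c_k$, not necessarily distinct, with $(c_1[j],\dots,c_k[j])\in R_j$ for all $j$, so that $\sum_i\min_{l}\norm{a_i-c_l}_0$ is least.
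\end{quote}
To see the connection, use the rows of $A$ as points, index $k=2^r$ centers by $u\in\{0,1\}^r$, and let every $R_j$ be the set of columns of the $2^r\times 2^r$ {\em table} $(\langle u,v\rangle)_{u,v}$. The two instances have the same optimal cost, which we call $OPT$.

Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk} gave streaming approximation schemes for the last two problems. For the rank problem they make four row-wise passes and use space $d\cdot(\log n)^{2^r}\cdot 2^{\tilde O(2^{2r}/\veps^2)}$. They asked whether one pass and logarithmic space are enough.
Their bound has a factor $d$, and this cannot be avoided if the centers are to be printed after the stream ends. No such obstacle applies to the optimal cost, the number which tells us whether the data has a good low rank model at all. We therefore count every bit of memory and ask:
\begin{quote}
{\it For which inner products, and for which relations, can $OPT$ be $(1+\veps)$-approximated in a single pass with $\mathrm{polylog}(nd)$ bits?}
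\end{quote}
Such an algorithm cannot store even one row or column. We answer the question completely in Theorems~\ref{thm:means} and~\ref{thm:rank}. The dividing line is whether certain sets of binary vectors are {\em affine}, that is, translates of linear subspaces over $\F_2$. In particular, the answer is positive for $\F_2$ and negative for the Boolean semiring when $r\ge2$.

Most of the work goes into the positive answer for fields, which we describe first. Throughout, $n,d\ge2$, $r\ge1$ and $0<\veps,\delta\le\frac12$. Let $a_1,\dots,a_n$ be the rows of $A$. For $V\in\F^{r\times d}$, put
\[
\dist(a,V)=\min_{u\in\F^r}\norm{a-uV}_0\qquad\text{and}\qquad\Phi(V,A)=\sum_{i=1}^n\dist(a_i,V).
\]
Then $OPT_r(A)=\min_V\Phi(V,A)$.

\paragraph{Sampling rows that cannot be seen} Offline, one would shrink $A$ by sampling row $i$ with probability proportional to its {\em sensitivity} $\sup_V\dist(a_i,V)/\Phi(V,A)$. A linear sketch has two difficulties with this. It must be fixed before the sensitivities are known. Also, it sees only sums of rows, and an important row is typically added to a great many unimportant ones. Over a finite field, the important row cannot be scaled up to make it stand out.

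We handle both difficulties with a chain of {\em subspaces} $\F^d=W_0\supseteq W_1\supseteq\dots\supseteq W_L$. Up to small factors, at most $2^\ell$ rows lie outside $W_\ell$, and each row inside $W_\ell$ has sensitivity at most $2^{-\ell}$. Define the {\em depth} $h(a)$ of a vector as the largest $\ell$ with $a\in W_\ell$. Adding deeper vectors to $a$ does not change its depth. So the sampling probability of a row can be read off exactly from a sum in which it is the unique shallowest term.

\paragraph{Subspaces from random tests} Let $L=\lceil\log_2\max\{n,d\}\rceil+2$. Identify each index $i$ with the binary expansion of $i-1$, a vector in $\F_2^L$. A {\em probe of level $\ell$} on $[n]$ is a $0/1$ matrix obtained from a uniformly random affine map $f:\F_2^L\to\F_2^L$. It has one row for each $g\in\{\ell,\dots,L\}$, and its $(g,i)$ entry is $1$ iff the first $g$ bits of $f(i)$ are zero. Probes on $[d]$ are defined in the same way. All $0/1$ matrices are read as matrices over $\F$.

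A {\em test of type $(\ell,\lambda)$} is a pair $(P,Q)$, where $P$ is a stack of $t_1$ probes of level $\ell$ on $[n]$, and $Q^\top$ is a stack of $t_2$ probes of level $\lambda$ on $[d]$. All probes are independent. A vector $a\in\F^d$ {\em passes} the test if $aQ\in\rowsp(PAQ)$. The vectors that pass form a subspace. Here is the resulting procedure.

\begin{framed}
\noindent{\tt RowCoreset}$(A,r,\veps,\delta)$\\
{\bf Input}: a stream of additive updates to the entries of $A$\\
{\bf Output}: weights $\alpha$ on the rows of $SA$\\
{\bf Constants}: $t_1,t_2,\rho,K,H\le\poly(r,\frac1\veps,\frac1\delta,\log nd)$;\ \ $p_\ell=\min\{1,K2^{-\ell}\}$
\begin{enumerate}
\item[(1)] For all $1\le\ell\le L$ and $0\le\lambda\le L$, draw $\rho$ tests of type $(\ell,\lambda)$.
\item[(2)] Draw $K$-wise independent $y_1,\dots,y_n$, uniform on the multiples of $2^{-L}$ in $[0,1)$. Draw a pairwise independent hash function $\varphi:[n]\to[H]$.
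\item[(3)] For $0\le\ell\le L$ and $b\in[H]$, {\em bucket} $(\ell,b)$ is $\{i:y_i<p_\ell,\ \varphi(i)=b\}$.
\item[(4)] Stack the indicator vectors of all buckets and all matrices $P$ to form $S$. Put all matrices $Q$ side by side to form $\bar Q$.
\item[(5)] During the stream, maintain $SA\bar Q$.
\item[(6)] Let $W_\ell$ consist of the vectors that pass all tests of types $(\ell',\lambda)$ with $\ell'\le\ell$.
\item[(7)] Give bucket $(\ell,b)$ weight $1/p_\ell$ if the sum of its rows $a_i$ has depth exactly $\ell$. Give every other row of $S$ weight $0$.
\end{enumerate}
\end{framed}

\noindent Line (7) needs only Gaussian elimination on submatrices of $SA\bar Q$. The matrices $S$ and $\bar Q$ are never stored, since their entries can be computed from short seeds.

\begin{theorem}\label{thm:rows}
For every field $\F$ and every $A\in\F^{n\times d}$, with probability at least $1-\delta$ the weights found by {\tt RowCoreset} satisfy
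\[
\sum_b\alpha_b\dist((SA)_b,V)=(1\pm\veps)\,\Phi(V,A)\qquad\text{for all }V\in\F^{r\times d}.
\]
Each weight is zero or a power of two between $1$ and $2^L$.
\end{theorem}

Applying the same procedure to the columns leaves a tiny weighted instance of the original problem.

\begin{theorem}[Sketching rigidity]\label{thm:sketch}
There are $s=\poly(r,\frac1\veps,\log nd)$ and random matrices $S\in\{0,1\}^{s\times n}$, $T\in\{0,1\}^{d\times s}$ with the following property. For every field $\F$ and every $A\in\F^{n\times d}$, one can compute from $SAT$ non-negative integer weights $\alpha,\beta$ such that, with probability at least $0.9$, for all $0\le r'\le r$,
\[
\min_{\rank B\le r'}\ \sum_{b,c}\alpha_b\beta_c\,[(SAT)_{bc}\ne B_{bc}]=(1\pm\veps)\,OPT_{r'}(A).
\]
The random seed has $\poly(s)$ bits. Given the seed, an entry of $S$ or $T$ is computed in $\poly(s)$ time, and the weights are computed with $\poly(s)$ field and bit operations.
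\end{theorem}

\begin{theorem}[Single-pass PTAS over finite fields]\label{thm:ptas}
Let $A\in\F_q^{n\times d}$ be given by additive updates to its entries, in any order. There is an $M=\poly(r,\frac1\veps,\log q,\log nd)$ such that each of the following can be done in one pass, with update time $M$ and success probability at least $3/4$.
\begin{enumerate}
\item[(i)] Estimate $OPT_r(A)$ within $1\pm\veps$, using $M$ bits and post-processing time $2^{\poly(r\log q/\veps)}(nd)^{o(1)}$.
\item[(ii)] Output $U\in\F_q^{n\times r}$ and $V\in\F_q^{r\times d}$ with $\norm{A-UV}_0\le(1+\veps)OPT_r(A)$, using $(n+d)M$ bits and post-processing time $2^{\poly(r\log q/\veps)}(n+d)^{1+o(1)}$.
\end{enumerate}
\end{theorem}

\paragraph{The dichotomy} All our space bounds include the random seeds and the post-processing. In the clustering problem, the points arrive one after another, each as a sequence of $d$ bits, and the relation $R_j$ can be looked up from $j$.

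\begin{theorem}[Main result for constrained binary $k$-means]\label{thm:means}
Let $\Gamma$ be a set of non-empty $k$-ary relations, and consider instances with all $R_j\in\Gamma$.
\begin{enumerate}
\item[(i)] If every relation in $\Gamma$ is affine, a single-pass algorithm estimates $OPT$ within $1\pm\veps$ with probability at least $3/4$. Its space, and its time per bit read, are $\poly(k,|\Gamma|,\frac1\veps,\log nd)$. It uses $2^{\poly(k/\veps)}(nd)^{1+o(1)}$ additional time.
\item[(ii)] If some $R\in\Gamma$ is not affine, $n\ge k$ and $d\ge2|R|$, then every $p$-pass algorithm that distinguishes $OPT=0$ from $OPT\ge\lfloor n/k\rfloor$ with probability $2/3$ uses $\Omega(d/p)$ bits.
\end{enumerate}
\end{theorem}

Call an inner product {\em column-affine} if the set of columns of its table is affine, and {\em row-affine} if the set of rows is.

\begin{theorem}[Main result for generalised binary $\ell_0$-rank-$r$ approximation]\label{thm:rank}
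Fix an inner product, let $n,d\ge2^{r+1}$, and consider any line of the following table.
\begin{center}
\upshape\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l}
Order of entries & Condition & If it holds & If it fails\\\hline
row by row & column-affine & $\poly(2^r,\frac1\veps,\log nd)$ & $\Omega(d/p)$\\
column by column & row-affine & $\poly(2^r,\frac1\veps,\log nd)$ & $\Omega(n/p)$\\
arbitrary & both & $\poly(r,\frac1\veps,\log nd)$ & $\Omega(\min\{n,d\}/p)$
\end{tabular}
\end{center}
If the condition holds, a single-pass algorithm with the stated number of bits estimates $OPT$ within $1\pm\veps$ with probability at least $3/4$. It runs in polynomial time for fixed $r$ and $\veps$, and in the last line it also allows entries to be flipped repeatedly. If the condition fails, every $p$-pass algorithm that approximates $OPT$ within any finite factor with probability $2/3$ needs the stated number of bits.
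\end{theorem}

The inner product of $\F_2$ satisfies both conditions. So does $\langle u,v\rangle=u\oplus v$ with $r=1$, which is the Gale--Berlekamp switching game. The Boolean semiring satisfies neither when $r\ge2$: the functions $0$, $u_1$ and $u_2$ are columns of its table, and their sum is not. Unconstrained binary $k$-means with $k\ge3$ lies in between. It is easy when the data arrives point by point, and hard when it arrives coordinate by coordinate.

\subsection{Related work}
Offline approximation schemes for the binary problems are due to Ban \etal~\cite{ban} and Fomin \etal~\cite{fomin}. Cohen-Addad \etal~\cite{reals} gave one for $\ell_0$-low rank approximation over the reals. After~\cite{bgjk}, the survey~\cite{mn} listed reducing the number of passes as an open problem. Velingker \etal~\cite{vvwz} gave a two-pass row-arrival scheme for binary matrix factorisation in space $2^{\poly(r)}d\cdot\poly(1/\veps,\log n)$. El Ghazi \etal~\cite{eehs} gave a single-pass scheme for $k$-median in Hamming space. These algorithms keep entire rows in memory.

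The closest result with polylogarithmic total space is that of Charikar and Waingarten~\cite{cw22}. They estimate clustering costs in $\ell_p$, for $1\le p\le2$, in insertion-only streams of points. Their case $p=1$ gives the space bound of Theorem~\ref{thm:means}(i) for the unconstrained relation $\{0,1\}^k$. Our proof of that part follows their plan of keeping sketches of the points of a coreset.

Theorem~\ref{thm:sketch} has a known counterpart for the Frobenius norm over the reals, due to Andoni and Nguyen~\cite{an} and sharpened by Li, Lin and Woodruff~\cite{llw}. Those proofs rely on Euclidean geometry. For the $\ell_0$ error, rank $0$ is Hamming weight estimation~\cite{kor}, and deciding whether $OPT_r(A)=0$ is the rank decision problem~\cite{cw09}. Balcan \etal~\cite{blwz} test whether a matrix has rank at most $r$ or is far from it. We know of no earlier $(1+\veps)$-approximation of $OPT_r(A)$ under entrywise updates in $o(\min\{n,d\})$ bits, even for $r=1$ over $\F_2$.

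We borrow several tools. These are sensitivity sampling~\cite{ls,fl}, isolation by pairwise independent hashing~\cite{vv}, and sparsification of linear codes~\cite{kps}. Subtracting the optimal residual before sampling is an idea from active regression~\cite{mmwy}. Estimating importance from sketches at many sampling rates comes from dynamic graph sparsification~\cite{agm}, and noisy sums of rows are used for real norms in~\cite{adiw,mrwz}. Affine relations also mark the boundary in the counting dichotomy of Creignou and Hermann~\cite{ch}, and Lemma~\ref{lem:struct} is in the spirit of their analysis. The main new ingredient is the chain of subspaces that bounds all sensitivities.

\section{Analysis of {\tt RowCoreset} (Proof of Theorem~\ref{thm:rows})}
We first show that depth is a good bound on sensitivity. We then analyse an ideal sample of the rows, and finally compare the buckets with that sample. Write $h_i=h(a_i)$, and set
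\[
t_2=24(r+1),\qquad w=t_2(L+1),\qquad\rho=L+\lceil\log_2(8/\delta)\rceil,
\]
\[
t_1=12w+\left\lceil48\ln\frac{8L(L+1)\rho}{\delta}\right\rceil,\qquad C=8t_1t_2,\qquad\Lambda=4(L+1)^2\rho.
\]

\begin{lemma}\label{lem:probe}
In a probe of level $\ell$, each column is non-zero with probability $2^{-\ell}$. For any set $I$ of at least $2^\ell$ indices, with probability at least $1/6$ some row of the probe has exactly one $1$ in $I$.
\end{lemma}
\begin{proof}
Column $i$ is non-zero iff the first $\ell$ bits of $f(i)$ vanish. For the second claim, choose $g$ with $2|I|\le2^g<4|I|$. Then $\ell\le g\le L$ and $\mu=|I|2^{-g}\in(\frac14,\frac12]$. By pairwise independence, row $g$ has exactly one $1$ in $I$ with probability at least $\mu-\mu^2\ge\frac3{16}$.\qed
\end{proof}

\begin{lemma}\label{lem:few}
With probability at least $1-\delta/8$, we have $\sum_i2^{-h_i}\le\Lambda$.
\end{lemma}
\begin{proof}
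Consider a test of type $(\ell,\lambda)$. Fix $Q$ and reveal the probes of $P$ one at a time. Let $Z$ be the subspace of vectors that pass with the probes revealed so far. It can only grow. Suppose at least $2^\ell$ rows of $A$ lie outside $Z$. By Lemma~\ref{lem:probe}, with probability at least $1/6$ the next probe has a row $\xi$ that selects exactly one of them. Then $\xi A\notin Z$, so the rank of $PAQ$ increases.

Call a step successful if it increases the rank, or if fewer than $2^\ell$ rows were outside $Z$ when it began. Given the past, each step is successful with probability at least $1/6$. By the Chernoff bound, more than $t_1/12\ge w$ steps are successful, except with probability $e^{-t_1/48}$. Since $Q$ has at most $w$ columns, the rank increases at most $w$ times. So in that event fewer than $2^\ell$ rows fail the test.

By a union bound, this holds for all $L(L+1)\rho$ tests with probability at least $1-\delta/8$. A row of depth $\ell<L$ fails one of the $(L+1)\rho$ tests of types $(\ell+1,\cdot)$. So at most $2(L+1)\rho\,2^\ell$ rows have depth $\ell$. The same is true for $\ell=L$ because $n\le2^L$. Summing over $\ell$ proves the lemma.\qed
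\end{proof}

\begin{lemma}\label{lem:deep}
With probability at least $1-\delta/8$, we have $\dist(a_i,V)\le C2^{-h_i}\Phi(V,A)$ for all $i$ and all $V\in\F^{r\times d}$.
\end{lemma}
\begin{proof}
Fix $i$. Let $\ell\in\{0,\dots,L\}$ be least such that some $V$ satisfies
\[
x:=\dist(a_i,V)>C2^{-\ell}\Phi(V,A),
\]
and fix such a $V$. If there is no such $\ell$, there is nothing to prove. Note that $\ell\ge1$, and that $\ell$ and $V$ do not depend on the tests. By minimality of $\ell$, it suffices to show that $h_i<\ell$.

Choose $\lambda$ with $2^\lambda\le x<2^{\lambda+1}$, and let $(P,Q)$ be a test of type $(\ell,\lambda)$. Write $A=UV+E$ with $\norm E_0=\Phi(V,A)$. If $PEQ\ne0$, some non-zero entry of $E$ has its row selected by $P$ and its column selected by $Q$. Hence
\[
\pr[PEQ\ne0]\le\Phi(V,A)\cdot t_12^{-\ell}\cdot t_22^{-\lambda}<\frac{t_1t_2\,x}{C2^\lambda}<\frac14.
\]

Now reveal the probes of $Q$ one at a time, and follow the set of $u\in\F^r$ with $(a_i-uV)Q=0$. It is empty or an affine subspace. If it is non-empty, pick a member $u$. The support of $a_i-uV$ has size at least $x\ge2^\lambda$. So by Lemma~\ref{lem:probe} the next probe excludes $u$ with probability at least $1/6$. After $r+1$ such exclusions the set is empty. The expected number of probes needed is at most $6(r+1)=t_2/4$. By Markov's inequality, $a_iQ\notin\rowsp(VQ)$ with probability at least $3/4$.

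If $PEQ=0$, then $\rowsp(PAQ)\subseteq\rowsp(VQ)$. Therefore $a_i$ fails the test with probability at least $1/2$, and $\pr[h_i\ge\ell]\le2^{-\rho}$. A union bound over $i$ completes the proof.\qed
\end{proof}

To sample rows for all $V$ at once, we need to discretise the set of solutions. A plain union bound over $V$ would cost a factor $d$, even over $\F_2$. The next lemma shows that a few columns of $V$ suffice to compare it with a reference solution. For a set $J\subseteq[d]$ with weights $\omega_j$, write $\norm z_J=\sum_{j\in J}\omega_j[z_j\ne0]$.

\begin{lemma}\label{lem:cols}
Let $V,V^\star\in\F^{r\times d}$, let $e_i=a_i-u_i^\star V^\star$ for some $u_1^\star,\dots,u_n^\star\in\F^r$, and let $0<\eta<1$. There is a set $J\subseteq[d]$ of size at most
\[
t=O\big(\eta^{-2}r\,(\log2n+r\log\min\{|\F|,2d+1\})\big),
\]
with weights that are powers of two in $[1,d]$, such that for all $i$ and all $u\in\F^r$,
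\begin{equation}\label{eq:cols}
\Big|\big(\norm{a_i-uV}_J-\norm{e_i}_J\big)-\big(\norm{a_i-uV}_0-\norm{e_i}_0\big)\Big|\le\eta\big(\norm{a_i-uV}_0+\norm{e_i}_0\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal C=\rowsp V+\rowsp V^\star$. Put $\sigma_j=\max\{1/\norm c_0:c\in\mathcal C,\ c_j\ne0\}$, or $\sigma_j=0$ if there is no such $c$. We claim that $\sum_j\sigma_j\le\dim\mathcal C\le2r$. The support of a non-zero word of minimum weight contributes exactly $1$ to the sum. Deleting these coordinates lowers the dimension and does not decrease any other $\sigma_j$. The claim follows by induction.

Let $\theta\ge1$. For $\sigma_j>0$, let $\pi_j$ be $\min\{1,\theta\sigma_j\}$ rounded up to a power of two. Put each such $j$ into $J$ independently with probability $\pi_j$, with weight $1/\pi_j\le d$. Then $\E|J|\le4r\theta$.

Fix $i$ and $u$, and let $c=u_i^\star V^\star-uV\in\mathcal C$, so that $a_i-uV=e_i+c$. The expression inside the absolute value in (\ref{eq:cols}) equals
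\[
\sum_{j:\,c_j\ne0}\left(\frac{[j\in J]}{\pi_j}-1\right)\big([e_{ij}+c_j\ne0]-[e_{ij}\ne0]\big).
\]
Terms with $\pi_j=1$ vanish. Every other term has mean zero, and both its absolute value and its variance are at most $1/\pi_j\le\norm c_0/\theta$. By Bernstein's inequality, the sum exceeds $\eta\norm c_0$ in absolute value with probability at most $2e^{-\eta^2\theta/3}$. Outside this event (\ref{eq:cols}) holds, since $\norm c_0\le\norm{a_i-uV}_0+\norm{e_i}_0$.

For fixed $i$, the event depends on $u$ only through the supports of $c$ and $e_i+c$. These record which of $2d$ affine functions vanish at $u$. Such a pattern is determined by the common zero set of the vanishing functions, and this set is cut out by at most $r$ of them. So there are at most $n\min\{|\F|,2d+1\}^r$ events in all. For a suitable $\theta=O(\eta^{-2}(\log2n+r\log\min\{|\F|,2d+1\}))$, their total probability is below $1/2$. Also, $|J|\le8r\theta$ with probability at least $1/2$. Hence the required $J$ exists.\qed
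\end{proof}

We will use the next lemma in two settings. In the {\em subspace setting}, $\dist$ is as above and we put $\cU=\F^r$. In the {\em clustering setting}, $\F=\F_2$ and the minimum defining $\dist(a,V)$ is taken over the set $\cU$ of unit vectors. Then $\dist(a,V)$ is the distance from $a$ to the nearest row of $V$. We need two published facts.
\begin{itemize}
\item Over any field, $m$ polynomials of degree at most $D$ in $v$ variables have at most $\binom{mD+v}{v}\le(mD+1)^v$ zero patterns~\cite{rbg}.
\item Let $\kappa\ge4$ be even, and let $X$ be a sum of $\kappa$-wise independent variables in $[0,1]$ with $\E X=\mu$. Then $\pr[|X-\mu|\ge z]\le8\left((\kappa\mu+\kappa^2)/z^2\right)^{\kappa/2}$ for all $z>0$~\cite{br}.
\end{itemize}

\begin{lemma}\label{lem:sample}
There is an integer $K_0=\poly(r,\frac1\veps,\log\frac1\delta,\log nd)$ for which the following holds in both settings. Suppose that $q_1,\dots,q_n\in(0,1]$ satisfy
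\[
q_i\ge\min\{1,K_0\dist(a_i,V)/\Phi(V,A)\}\qquad\text{whenever }\Phi(V,A)>0.
\]
Let $\xi_i\in\{0,1\}$ be $K_0$-wise independent with $\E\xi_i=q_i$. Then, with probability at least $1-\delta$,
\[
\hat\Phi(V):=\sum_i\frac{\xi_i}{q_i}\dist(a_i,V)=(1\pm\veps)\,\Phi(V,A)\qquad\text{for all }V\in\F^{r\times d}.
\]
\end{lemma}
\begin{proof}
Put $\eta=\veps/30$, $x_i^V=\dist(a_i,V)$ and $\Phi(V)=\Phi(V,A)$. Fix a minimiser $V^\star$ of $\Phi$, and residuals $e_i=a_i-u_i^\star V^\star$ with $\norm{e_i}_0=x_i^\star:=\dist(a_i,V^\star)$. For each $V$, take a weighted set $J$ from Lemma~\ref{lem:cols} and define
\[
\tilde x_i^V=x_i^\star-\norm{e_i}_J+\min_{u\in\cU}\norm{a_i-uV}_J.
\]
Taking minima over $u\in\cU$ in the two inequalities contained in (\ref{eq:cols}) gives
\begin{equation}\label{eq:tilde}
|\tilde x_i^V-x_i^V|\le\eta(x_i^V+x_i^\star).
\end{equation}

We count the distinct vectors $\tilde x^V$. There are at most $(d+1)^{2t}$ weighted sets $J$. Given $J$, the vector depends only on the submatrix $V_J$. In the clustering setting there are at most $2^{rt}$ such submatrices. In the subspace setting, $\min_u\norm{a_i-uV}_J$ is determined by the list of subsets of $J$ on which $a_i$ agrees with a vector of $\rowsp V$. This list is determined by which minors vanish in the matrix $V_J$ with the row $(a_i)_J$ appended. Over all $i$, these minors are at most $n(2d+2)^{r+1}$ polynomials of degree at most $r$ in at most $rt$ variables. By the bound on zero patterns, the number of vectors $\tilde x^V$ is $\exp(O(r^2t\log nd))$ in both settings.

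Let $\mathcal N$ contain $V^\star$ and one matrix for each distinct vector $\tilde x^V$. For every $V$ there is $V'\in\mathcal N$ with $\tilde x^V=\tilde x^{V'}$. By (\ref{eq:tilde}), $|x_i^V-x_i^{V'}|\le\eta(x_i^V+x_i^{V'}+2x_i^\star)$, and therefore
\begin{equation}\label{eq:net}
|x_i^V-x_i^{V'}|\le4\eta\big(\min\{x_i^V,x_i^{V'}\}+x_i^\star\big)\qquad\text{for all }i.
\end{equation}

Choose an even $\kappa=O(r^2t\log nd+\log\frac1\delta)$ that is at least $4$ and at least $\ln(8|\mathcal N|/\delta)$. Let $K_0=\lceil16\kappa/\eta^2\rceil$. Fix $V'\in\mathcal N$ with $\Phi(V')>0$. The variables $K_0\xi_ix_i^{V'}/(q_i\Phi(V'))$ with $q_i<1$ lie in $[0,1]$, and their sum has mean at most $K_0$. Terms with $q_i=1$ are not random. The tail bound with $z=\eta K_0$ shows that $\hat\Phi(V')=(1\pm\eta)\Phi(V')$ except with probability $8\cdot8^{-\kappa/2}\le\delta/|\mathcal N|$. If $\Phi(V')=0$, the estimate is exact. So with probability at least $1-\delta$ it is accurate on all of $\mathcal N$.

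Now take any $V$ and its representative $V'$. Since $\Phi(V^\star)\le\Phi(V)$, summing (\ref{eq:net}) gives $|\Phi(V)-\Phi(V')|\le8\eta\Phi(V)$. Summing it with weights $\xi_i/q_i$ gives
\[
|\hat\Phi(V)-\hat\Phi(V')|\le4\eta\big(\hat\Phi(V')+\hat\Phi(V^\star)\big)\le4\eta(1+\eta)(2+8\eta)\Phi(V).
\]
Together with $|\hat\Phi(V')-\Phi(V')|\le\eta(1+8\eta)\Phi(V)$, the total error is at most $30\eta\Phi(V)$.\qed
\end{proof}

We can now prove Theorem~\ref{thm:rows}. Take $K_0$ from Lemma~\ref{lem:sample}, with accuracy $\veps/2$ and failure probability $\delta/4$. Let $K$ and $H$ be the least powers of two with
\[
K\ge CK_0\qquad\text{and}\qquad H\ge\frac{8(L+1)\Lambda^2K^2}{\veps\delta}.
\]
Fix tests for which Lemmas~\ref{lem:few} and~\ref{lem:deep} hold. The variables $y_i$ and $\varphi$ are independent of the tests. Call $i$ {\em chosen} if $y_i<p_{h_i}$. By Lemma~\ref{lem:deep}, we may apply Lemma~\ref{lem:sample} with $q_i=p_{h_i}$. So, except with probability $\delta/4$,
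\begin{equation}\label{eq:ideal}
\sum_{i\text{ chosen}}\frac{\dist(a_i,V)}{p_{h_i}}=\left(1\pm\frac\veps2\right)\Phi(V,A)\qquad\text{for all }V.
\end{equation}

Call bucket $(\ell,b)$ {\em crowded} if it contains two rows of depth at most $\ell$. By Lemma~\ref{lem:few} there are at most $\Lambda2^\ell$ such rows. So the probability that some bucket is crowded is at most $\sum_\ell(\Lambda2^\ell p_\ell)^2/H\le(L+1)\Lambda^2K^2/H\le\delta/4$. Assume that none is crowded, and consider bucket $(\ell,b)$.
\begin{enumerate}
\item \underline{Case 1}: it has no row of depth at most $\ell$. If $\ell<L$, its sum lies in $W_{\ell+1}$ and gets weight zero. If $\ell=L$, it is empty. In both cases it contributes nothing.
\item \underline{Case 2}: it has exactly one row $a_i$ of depth at most $\ell$. All its other rows are strictly deeper. As the sets $W_{\ell'}$ are nested subspaces, its sum has depth exactly $h_i$. So it gets non-zero weight iff $h_i=\ell$.
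\end{enumerate}
Thus the non-empty buckets of non-zero weight correspond one to one with the chosen indices. Index $i$ corresponds to bucket $(h_i,\varphi(i))$, which has weight $1/p_{h_i}$.

The function $\dist(\cdot,V)$ is subadditive and invariant under negation. So its value on the sum of this bucket differs from $\dist(a_i,V)$ by at most $\sum\dist(a_{i'},V)$, summed over the other members $i'$ of the bucket. By Lemma~\ref{lem:deep}, the sum in Theorem~\ref{thm:rows} differs from the left side of (\ref{eq:ideal}) by at most $N\cdot\Phi(V,A)$, where
\[
N=\sum_{i\ne i'}\frac{C2^{-h_{i'}}}{p_{h_i}}\,\big[y_i<p_{h_i},\ y_{i'}<p_{h_i},\ \varphi(i)=\varphi(i')\big].
\]
This random variable does not depend on $V$. By pairwise independence,
\[
\E N\le\frac CH\sum_ip_{h_i}\sum_{i'}2^{-h_{i'}}\le\frac{CK\Lambda^2}{H}\le\frac{\veps\delta}{8}.
\]
So $N\le\veps/2$ except with probability $\delta/4$. The failure probabilities add up to at most $\delta$, and Theorem~\ref{thm:rows} follows.\qed

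\section{Analysis of the PTAS (Proofs of Theorems~\ref{thm:sketch} and~\ref{thm:ptas})}
We next reduce the number of columns. The rows now carry weights, which become known only after the stream. For weights $\alpha_1,\dots,\alpha_s$, a column $y\in\F^s$ and $U\in\F^{s\times r}$, let
\[
\dist_\alpha(y,U)=\min_{v\in\F^r}\sum_b\alpha_b[y_b\ne(Uv)_b].
\]
We write $Y^j$ for column $j$ of a matrix $Y$.

\begin{lemma}\label{lem:weighted}
Let $\Delta$ be a power of two, and let $m=\poly(r,\frac1\veps,\frac1\delta,\log(sd\Delta))$ be large enough. There is a random $T\in\{0,1\}^{d\times m}$ with the following property. Fix any $Y\in\F^{s\times d}$ and any weights $\alpha_b\in\{0,1,2,4,\dots,\Delta\}$. From $YT$ and $\alpha$ one can compute non-negative integers $\beta_c=O(d+s\Delta)$ such that, with probability at least $1-\delta$,
\[
\sum_c\beta_c\dist_\alpha((YT)^c,U)=(1\pm\veps)\sum_{j=1}^d\dist_\alpha(Y^j,U)\qquad\text{for all }U\in\F^{s\times r}.
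\]
The seed length, the time to compute an entry of $T$, and the number of operations to compute $\beta$ are $\poly(s,m)$.
\end{lemma}
\begin{proof}
Let $D\in\{0,1\}^{s\times s\Delta}$ have ones in row $b$ exactly at the positions $(b-1)\Delta+1,\dots,(b-1)\Delta+\alpha_b$. Multiplying by $D$ repeats coordinate $b$ exactly $\alpha_b$ times and pads with zeros. Hence $\dist(y^\top D,U^\top D)=\dist_\alpha(y,U)$.

Apply Theorem~\ref{thm:rows} to the $d\times s\Delta$ matrix $Y^\top D$. Call its two random matrices $T^\top$ and $\bar Q'$. Their distribution depends on neither $Y$ nor $\alpha$. The weights it returns are the required $\beta$.

To find them we need $T^\top Y^\top D\bar Q'=(YT)^\top(D\bar Q')$. An entry of $D\bar Q'$ is the image in $\F$ of a count. It counts the points of a subcube (the support of a row of $D$) at which the first $g$ bits of an affine map vanish. This is the number of solutions of a linear system over $\F_2$, so Gaussian elimination computes it.\qed
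\end{proof}

\begin{proof}[of Theorem~\ref{thm:sketch}]
Use accuracy $\veps/3$ and $\delta=1/20$. Take $S$, $\bar Q$ and $\alpha$ from Theorem~\ref{thm:rows}. Independently, take $T$ from Lemma~\ref{lem:weighted} with $\Delta=2^L$, and apply that lemma to $Y=SA$. Both guarantees cover every rank $r'\le r$, by padding $U$ and $V$ with zeros. With $U$ and $V$ ranging over factors of inner dimension $r'$,
\begin{align*}
\min_{\rank B\le r'}\sum_{b,c}\alpha_b\beta_c[(YT)_{bc}\ne B_{bc}]
&=\min_U\sum_c\beta_c\dist_\alpha((YT)^c,U)\\
&=(1\pm\tfrac\veps3)\min_U\sum_j\dist_\alpha(Y^j,U)\\
&=(1\pm\tfrac\veps3)\min_V\sum_b\alpha_b\dist(Y_b,V)\\
&=(1\pm\tfrac\veps3)^2\,OPT_{r'}(A).
\end{align*}
The third equality holds because both minima equal $\min_{U,V}\sum_b\alpha_b\norm{Y_b-U_bV}_0$. Finally, append the columns of $\bar Q$ to $T$ with weight zero, so that $\alpha$ is also computable from $SAT$. Pad with zeros to make the sketch square.\qed
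\end{proof}

The small instance can be solved quickly by another use of Lemma~\ref{lem:cols}. We allow restricted labels, since the clustering problem will need them.

\begin{lemma}\label{lem:solve}
Let $G\in\F_q^{s\times s}$ have integer row and column weights $\alpha_b,\beta_c\in[0,\Delta]$, where $\Delta\ge4$. Let $\cU$ be $\F_q^r$ or its set of unit vectors, and let $\cV_1,\dots,\cV_s$ be non-empty affine subspaces of $\F_q^r$. A $(1+\veps)$-approximate minimiser of
\[
\sum_{b,c}\alpha_b\beta_c[G_{bc}\ne u_b\cdot v_c]\qquad(u_b\in\cU,\ v_c\in\cV_c)
\]
can be found in time $\exp(\poly(r,\frac1\veps,\log q,\log s,\log\log\Delta))$ and in space $\poly(s,r,\frac1\veps,\log q,\log\Delta)$.
\end{lemma}
\begin{proof}
Take an optimal solution $(u_b^\star),(v_c^\star)$. Repeat column $c$ of $G$, and its label $v_c^\star$, exactly $\beta_c$ times. This gives a matrix with rows $a_b$ and a factor $V^\star$. Apply Lemma~\ref{lem:cols} with $V=V^\star$ and $\eta=\veps/3$. Let $u_b\in\cU$ minimise $\norm{a_b-uV^\star}_J$. Then the first bracket in (\ref{eq:cols}) is at most zero, so
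\[
\norm{a_b-u_bV^\star}_0\le\frac{1+\eta}{1-\eta}\norm{e_b}_0\le(1+\veps)\norm{e_b}_0.
\]
The labels $u_b$ are determined by at most $t=O(\veps^{-2}r(\log2s+r\log q))$ triples, each consisting of a column of $G$, a weight and a label. There are $O(sq^r\log(s\Delta))$ possible triples. Try every list of at most $t$ of them. For each list compute the $u_b$, then choose every $v_c\in\cV_c$ optimally, and keep the best solution seen.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ptas}]
It suffices to obtain error $O(\veps)$ and rescale. For (i), maintain $SAT$, which is linear in $A$, and apply Lemma~\ref{lem:solve} with unrestricted labels. With $x=r\log q/\veps$ and $y=\log\log nd$, the time is $\exp(O((xy)^c))$ for a constant $c$. Since $(xy)^c\le x^{2c}+y^{2c}$, this is $2^{\poly(x)}(nd)^{o(1)}$.

For (ii), also maintain $Y=SA$. Let $U'$ be the left factor found in (i). Choose column $j$ of $V$ to attain $\dist_\alpha(Y^j,U')$. By Theorem~\ref{thm:rows} and Lemma~\ref{lem:weighted},
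\[
(1-\veps)\Phi(V,A)\le\sum_b\alpha_b\dist(Y_b,V)\le\sum_j\dist_\alpha(Y^j,U')\le(1+O(\veps))OPT_r(A).
\]
It remains to find $U$ without a second pass. Lemma~\ref{lem:weighted}, with one row of weight $1$ and $U=0$, estimates $\norm z_0$ from $zT$ with probability $0.9$, for any fixed $z\in\F_q^d$. Maintain $AT_1,\dots,AT_m$ for $m=O(\log(nq^r))$ fresh independent copies of that matrix. They are independent of $V$, and they let us compute every $(a_i-uV)T_l$. With probability at least $0.9$, the median of the $m$ estimates is $(1\pm\veps)\norm{a_i-uV}_0$ for all $nq^r$ pairs $(i,u)$. Let row $i$ of $U$ minimise this median.\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:sketch} also gives a polylog-space algorithm for rigidity over the reals, when the entries are integers bounded by $\poly(nd)$. The entries of $SAT$ then have $O(\log nd)$ bits, and the weights are found by elimination over $\mathbb Q$. To solve the small instance, enumerate the set of entries to be changed and decide feasibility in the existential theory of the reals. This takes space polynomial in the size of the small instance~\cite{canny}.
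\end{remark}

\section{Analysis of the dichotomy (Proofs of Theorems~\ref{thm:means} and~\ref{thm:rank})}
In this section $\F=\F_2$.

\paragraph{Affine relations} We work in the clustering setting with $r=k$, so the rows of $V$ are the centers. When points arrive one at a time, their sensitivities can be bounded on arrival.

Let $t_3=\lceil6\ln8k\rceil$, and let $H'$ be the least power of two with $H'\ge8k$. For each $0\le\lambda\le L$, keep $L+7$ independent arrays of $H'$ counters. Each array has its own matrix $Q$, whose transpose is a stack of $t_3$ probes of level $\lambda$ on $[d]$. It also has its own pairwise independent hash function $\psi$ with values in $[H']$. When $a_i$ arrives, increase counter $\psi(a_iQ)$ in every array. Let $n_i\ge1$ be the smallest of the new values.

\begin{lemma}\label{lem:online}
We always have $\sum_i1/n_i\le(L+1)(L+7)H'(1+\ln n)$. With probability at least $0.99$, we have $\dist(a_i,V)\le(8t_3/n_i)\,\Phi(V,A)$ for all $i$ and all $V\in\F_2^{k\times d}$.
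\end{lemma}
\begin{proof}
Each counter takes each of the values $1,\dots,n$ at most once as a new value. This gives the first claim.

For the second, fix $i$ and a matrix $V$ maximising $x/\Phi$ subject to $x>0$, where $x=\dist(a_i,V)$ and $\Phi=\Phi(V,A)$. Consider an array of level $\lambda$, where $2^\lambda\le x<2^{\lambda+1}$. For each center $c$, Lemma~\ref{lem:probe} gives $\pr[a_iQ=cQ]\le(5/6)^{t_3}\le\frac1{8k}$. Hence $\pr[\psi(a_iQ)=\psi(cQ)]\le\frac1{4k}$. So with probability at least $3/4$, no center is hashed to the counter of $a_i$.

Call a point {\em exposed} if $Q$ selects a coordinate in which it differs from its nearest center. The expected number of exposed points is at most $t_32^{-\lambda}\Phi\le2t_3\Phi/x$. So with probability at least $3/4$ there are at most $8t_3\Phi/x$ of them. A point that is not exposed goes to the same counter as its center. Thus with probability at least $1/2$ the counter of $a_i$ never exceeds $8t_3\Phi/x$. There are $L+7$ independent arrays of this level, and a union bound over $i$ finishes the proof.\qed
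\end{proof}

\begin{proof}[of Theorem~\ref{thm:means}(i)]
Take $K_0$ from Lemma~\ref{lem:sample} with $\delta=0.01$. Let $q_i$ be $\min\{1,8t_3K_0/n_i\}$ rounded up to a power of two. Draw $K_0$-wise independent $y_i$ as in {\tt RowCoreset}, independently of the arrays. Keep point $i$, with weight $1/q_i$, if $y_i<q_i$. By Lemma~\ref{lem:online} and Markov's inequality, with probability $0.99$ at most $s=\poly(k,\frac1\veps,\log nd)$ points are kept. We abort if there are more, and pad with points of weight zero if there are fewer. By Lemmas~\ref{lem:sample} and~\ref{lem:online}, with probability $0.98$ the kept points preserve the cost of every $V$ within $1\pm\veps$. In particular, they preserve the constrained optimum.

For $R\in\Gamma$, form a matrix $Y_R$ with $s+1$ rows as follows. List the kept points, append an all-ones row, and then replace by zero every column $j$ with $R_j\ne R$. Give the last row a weight that is a power of two larger than $s2^L$, and hence larger than all other weights together. Call the weight vector $\alpha$.

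Take an independent $T$ from Lemma~\ref{lem:weighted}, with rank $k+1$ and $\delta=0.01/|\Gamma|$. Besides the counters and seeds, we store only $\alpha$ and the matrices $Y_RT$. The products of a point with $T$ and with the matrices $Q$ are accumulated while its bits are read, so no point is ever stored.

Fix an assignment $\sigma:[s]\to[k]$ of kept points to centers. Let $U_{R,\sigma}$ have $k+1$ columns with the same span as the vectors $(z_{\sigma(1)},\dots,z_{\sigma(s)},1)$, $z\in R$. Put $R^{(1)}=R$ and $R^{(0)}=R+R$. Since $R$ is affine, the sums of an odd number of its elements form $R^{(1)}$, and the sums of an even number form $R^{(0)}$. The last row is too heavy to be mismatched. So for any column $(y,\tau)\in\F_2^s\times\F_2$,
\begin{equation}\label{eq:affine}
\dist_\alpha((y,\tau),U_{R,\sigma})=\min_{z\in R^{(\tau)}}\sum_{b=1}^s\alpha_b[y_b\ne z_{\sigma(b)}].
\end{equation}
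Consequently $\sum_R\sum_j\dist_\alpha(Y_R^j,U_{R,\sigma})$ is the least weighted cost of the assignment $\sigma$ over all feasible centers. By Lemma~\ref{lem:weighted}, with probability $0.99$ it is approximated within $1\pm\veps$, for all $\sigma$ at once, by
\[
\sum_{R\in\Gamma}\sum_c\beta_{R,c}\dist_\alpha((Y_RT)^c,U_{R,\sigma}).
\]
By (\ref{eq:affine}), minimising this over $\sigma$ is an instance of Lemma~\ref{lem:solve}. Row labels are unit vectors, and a column of $Y_RT$ with last entry $\tau$ has label set $R^{(\tau)}$. There are at most $2^{k(k+1)}$ affine relations, so $\log|\Gamma|\le k(k+1)$. The time bound now follows as in Theorem~\ref{thm:ptas}, and rescaling $\veps$ completes the proof.\qed
\end{proof}

The sampling of points did not use affineness. Storing the kept points in full handles any $\Gamma$ in $d\cdot\poly(k,\frac1\veps,\log nd)$ bits. So for fixed $k$ and $\veps$, the single-pass lower bound below is tight up to polylogarithmic factors.

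\paragraph{Relations that are not affine} For $I\subseteq[k]$, let $R_I$ be the projection of $R$ to the coordinates in $I$. Call $I$ {\em separating} if $|R_I|=|R|$. Write $z^{\oplus i}$ for $z$ with coordinate $i$ flipped.

\begin{lemma}\label{lem:struct}
If $R\subseteq\F_2^k$ is non-empty and not affine, then there are a separating set $I$, a coordinate $i\in I$ and $z,\gamma\in R_I$ such that $z^{\oplus i}\in R_I$ and $\gamma^{\oplus i}\notin R_I$.
\end{lemma}
\begin{proof}
Suppose not. Then, for every separating $I$, if $R_I$ contains some pair $z,z^{\oplus i}$, it is closed under flipping $i$.

Let $I_0$ be a minimal separating set. By minimality, $R_{I_0}$ contains such a pair for every $i\in I_0$. Hence $R_{I_0}=\F_2^{I_0}$. On $R$, each coordinate $j\notin I_0$ is therefore a function $f_j:\F_2^{I_0}\to\F_2$ of the coordinates in $I_0$.

The set $I_0\cup\{j\}$ is separating, and the projection of $R$ to it is the graph of $f_j$. Let $i\in I_0$. If $f_j(x^{\oplus i})=f_j(x)$ for one $x$, the graph is closed under flipping $i$, so the equality holds for all $x$. Thus $f_j(x^{\oplus i})+f_j(x)$ does not depend on $x$. This holds for every $i$, so $f_j$ is affine. Then $R$ is the graph of an affine map, a contradiction.\qed
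\end{proof}

\begin{proof}[of Theorem~\ref{thm:means}(ii)]
Let every $R_j$ equal $R$, and take $I,i,z,\gamma$ from Lemma~\ref{lem:struct}. We reduce from set disjointness on $m=d-|R|\ge d/2$ elements. There, Alice holds $x\in\{0,1\}^m$, Bob holds $y\in\{0,1\}^m$, and they must decide whether $x_j=y_j=1$ for some $j$. Doing so with probability $2/3$ takes $\Omega(m)$ bits of communication~\cite{ks,razborov}.

The players define a matrix with rows indexed by $I$. Its first $|R|$ columns list $R_I$. For each $j\in[m]$ it has one more column. The entry of this column in row $i$ is $\gamma_i+x_j$. Its other entries are those of $\gamma$ if $y_j=1$, and those of $z$ if $y_j=0$. Alice knows row $i$, and Bob knows all other rows. The column belongs to $\{z,z^{\oplus i},\gamma\}\subseteq R_I$ unless $x_j=y_j=1$, in which case it is $\gamma^{\oplus i}\notin R_I$.

The $n$ points are the rows of $\lfloor n/k\rfloor$ copies of this matrix, padded with further copies of row $i$. If the sets are disjoint, every column extends to a tuple of $R$. These tuples define feasible centers that include all the points, so $OPT=0$.

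If the sets intersect, each copy has $|R|+1$ distinct columns. A matrix whose rows are taken from one feasible tuple of centers has at most $|R|$ distinct columns. So each copy contains an error, and $OPT\ge\lfloor n/k\rfloor$.

Place Alice's points first in the stream. A $p$-pass algorithm with $M$ bits then gives a protocol with $O(pM)$ bits. Hence $M=\Omega(d/p)$.\qed
\end{proof}

\paragraph{Inner products that are affine on both sides} The last step reduces these to ordinary rank over $\F_2$.

\begin{lemma}\label{lem:biaffine}
Suppose the inner product is row-affine and column-affine. There are $c,\theta_1,\theta_2\in\{0,1\}$ and $m\le r$ with the following property. Form $A^+$ by adding $c$ to every entry of $A$, and then bordering the result with $\theta_1(nd+1)$ all-ones rows and $\theta_2(nd+1)$ all-ones columns, with zeros where the two borders meet. Then $OPT=OPT_{m+\theta_1+\theta_2}(A^+)$.
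\end{lemma}
\begin{proof}
Delete repeated rows and columns from the table. Its rows and its columns are then the points of two affine spaces of dimension at most $r$. An entry is a coordinate of its row and also a coordinate of its column. So it is an affine function of either one when the other is fixed.

In affine coordinates $x$ and $y$, the entry is therefore a bilinear form plus linear terms plus a constant. Changes of basis bring the bilinear form to $\sum_{l\le m}x_ly_l$. Translations remove the linear terms in these $2m$ variables. What is left is
\[
\sum_{l\le m}x_ly_l+f_1(x)+f_2(y)+c,
\]
where $f_1$ and $f_2$ are linear forms in the remaining variables. Let $\theta_1=[f_1\ne0]$ and $\theta_2=[f_2\ne0]$. After adding $c$ to all entries, the feasible matrices are exactly
\[
B=B_0+\theta_1\,g\one^\top+\theta_2\,\one g'^\top,\qquad\rank B_0\le m,\quad g\in\F_2^n,\quad g'\in\F_2^d.
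\]

For any $n\times d$ matrix $B$, let $\bar B$ be $B$ with $\theta_1$ border rows and $\theta_2$ border columns. We claim that $B$ is feasible iff $\rank\bar B\le m+\theta_1+\theta_2$. Adding the border row or column to other rows or columns preserves both the border and the rank of $\bar B$. It changes $B$ by an arbitrary matrix $\theta_1g\one^\top+\theta_2\one g'^\top$. This proves the forward direction. For the converse, use these operations to reach a matrix $B'$ whose first column is zero if $\theta_1=1$, and whose first row is zero if $\theta_2=1$. In $\bar B'$, that column and that row are unit vectors, and they can be used to clear the rest of the border. Thus $\rank\bar B=\rank B'+\theta_1+\theta_2$, which proves the claim.

Bordering an optimal feasible matrix gives $OPT_{m+\theta_1+\theta_2}(A^+)\le OPT\le nd$. Conversely, an optimal approximation of $A^+$ changes at most $nd$ entries. So it leaves some border row unchanged if $\theta_1=1$, and some border column unchanged if $\theta_2=1$. By the claim, its $n\times d$ block is feasible. This gives the reverse inequality.\qed
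\end{proof}

\begin{proof}[of Theorem~\ref{thm:rank}]
The first line is Theorem~\ref{thm:means} with $k=2^r$ and $\Gamma=\{R\}$, where $R$ is the set of columns of the table. Note that $|R|\le2^r$. The second line follows by transposition. If the condition in the third line fails, one of the first two lower bounds applies. If it holds, run Theorem~\ref{thm:ptas}(i) on the matrix $A^+$ of Lemma~\ref{lem:biaffine}. (If $m+\theta_1+\theta_2=0$, use the case $r'=0$ of Theorem~\ref{thm:sketch}.) The borders and the constant $c$ are fed to the sketch, in polynomial time, before the stream begins. Each arriving $1$, and each flip of an entry, is then one additive update.\qed
\end{proof}

\section{Conclusion and open problems}
We have classified the inner products and the relations for which the optimal cost admits a single-pass PTAS in polylogarithmic total space. For fixed $r$ (or $k$) and $\veps$ there is no intermediate behaviour: either one pass and polylogarithmic space suffice, or any constant number of passes needs $\Omega(\min\{n,d\})$ bits. Over $\F_2$ the space is also polynomial in the rank. With an extra factor $n+d$, the same single pass returns the factorisation.

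Our bounds are polylogarithmic, whereas the question in~\cite{bgjk} asks for logarithmic space. The degrees of our polynomials are large, and we have not tried to reduce them. Also, Theorem~\ref{thm:sketch} holds over every field, but Lemma~\ref{lem:struct} uses the binary alphabet, so the classification over larger alphabets remains open. The most immediate question is the following.
\begin{quote}
{\it For fixed $r$ and $\veps$, can the distance from a matrix to rank $r$ over $\F_2$ be $(1+\veps)$-approximated in one pass with $O(\log nd)$ bits?}
\end{quote}

\end{document}
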